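# Minimax Analysis for Supervised Contrastive Representation Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised Contrastive Representation Learning (CRL), tuples with $k$ negative samples are assembled from a fixed pool of labeled points. The bounds of Hieu & Ledent (2025; 2026) for this setting require a number of labels proportional to $k$ times the complexity of the function class. In this paper, we determine how much of this cost can be paid with unlabeled data. Consider $R$ balanced classes, $2^d$ candidate representations and $n$ points of which $N$ are labeled. For the hinge loss and $N\gtrsim k+R\ln R$, we prove that the minimax excess risk is of order
$$\min\Big\{1,\ \sqrt{d/N}+\sqrt{dk/(RN)}+\sqrt{dk/n}\Big\}.$$
Unlabeled data can therefore reduce the number of labels by a factor of order $\min(k,R)$, and by no more. The upper bound extends to all bounded losses, all class distributions and infinite function classes, and it assumes no relationship between inputs and labels. We also show that learning is possible with too few labels to form a single tuple. Given enough unlabeled data, the minimax excess risk for $R\ln R\lesssim N\lesssim k$ and $d\le R$ is $(d/R)^{\Theta(N/k)}$, up to constant factors.

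## 1. Introduction

CRL trains a representation function $f$ so that an anchor $x$ is more similar to a positive sample $x^+$ of its own class than to negative samples $x_1^-,\dots,x_k^-$ of other classes. A tuple is scored by a loss $\ell(\mathbf v)$, where $\mathbf v_i=f(x)^\top[f(x^+)-f(x_i^-)]$. Common choices are the logistic loss $\ln(1+\sum_ie^{-\mathbf v_i})$ and the hinge loss
$$\ell(\mathbf v)=\max\{0,\,1-\mathbf v_1,\dots,1-\mathbf v_k\}.\tag{1}$$

Hieu & Ledent (2025) analyzed the setting where tuples are built by recycling $N$ labeled points. For $R$ balanced classes and a function class of complexity $K$, they bound the excess risk by $\widetilde O(K\sqrt{\max(R,k)/N})$. Their later work (Hieu & Ledent, 2026) improves the dependence on the class distribution, but its leading term remains at least $K\sqrt{k/N}$.

Since labels are the scarce resource in this setting, we ask whether unlabeled points can pay for the factor $k$. They cannot simply be used as negatives. A tuple would then contain about $k/R$ points of the anchor's class, which causes a bias that does not vanish with more data. Nor can they be reliably pseudo-labeled, since the labels need not be predictable from the inputs.

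Nevertheless, they help by a large factor. Our contributions are as follows.

1. **A generalization bound with unlabeled data**: For every bounded loss, enough unlabeled data replace the term $K\sqrt{k/N}$ by $K\sqrt{(1+k\tau)/N}$, where $\tau$ is the probability that two random points share a class (cf. Theorem 5.1). With $R\ge k$ balanced classes, this term no longer grows with $k$.
2. **A matching lower bound**: For balanced classes, the resulting rate cannot be improved for any amount of unlabeled data (cf. Theorem 5.2).
3. **Bounds for fewer labels than negatives**: When $N\le k$, no tuple can be formed, and every supervised learner has constant worst-case excess risk. With unlabeled data, we show that about $k/\ln R$ labels can be necessary and sufficient for the hinge loss (cf. Theorem 5.3).
4. **Applications**: We derive improved label complexities for linear maps and neural networks (cf. Table 1).

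## 2. Related Work

**Generalization analysis of CRL**: Arora et al. (2019) and Lei et al. (2023) study i.i.d. tuples. Hieu & Ledent (2025) treat recycled tuples through class-wise U-statistics, following Clémençon et al. (2008). Their appendix discusses using unlabeled data through a separate augmentation-based risk, whereas we keep the supervised risk unchanged. Hieu & Ledent (2026) remove the dependence on the rarest class and give a second estimator with leading term $K\sqrt{k/N}$. Li et al. (2026) and Whiteley (2026) analyze InfoNCE-type objectives with many negatives. Chuang et al. (2020) correct the bias of unlabeled negatives for InfoNCE. These last three works use the particular form of the loss.

**Semi-supervised U-statistics**: The closest statistical work is that of Cannings & Fan (2022) and Kim et al. (2024), who use unlabeled data to reduce the variance of a U-statistic of fixed order. Their gain depends on how well an auxiliary function approximates a conditional expectation. Here the order may be comparable to $N$, the bound is uniform over a function class, and the gain is distribution-free.

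**Comparison of channels and polynomial approximation**: Our upper bound uses the "less noisy" order of Körner & Marton (1977). Lemma B.1 is an instance of the erasure comparison of Polyanskiy & Wu (2017), combined with the Dobrushin bound of Cohen et al. (1993), in the quadratic form of Makur & Polyanskiy (2018). Theorem 5.3 uses the approximation of monomials due to Newman & Rivlin (1976), and moment matching as in Wu & Yang (2016). Its logarithmic gain parallels the one for predicting unseen species (Orlitsky et al., 2016).

## 3. Problem Formulation

### 3.1. Problem Set-up

Let $\mathcal X$ be the input space, which we take to be countable to avoid questions of measurability. Let $\mathcal C$ be a set of $R\ge2$ classes with probabilities $\rho(c)>0$. We write $\mathcal D_c$ for the law of an input given that its class is $c$, and $\bar{\mathcal D}_c$ for its law given that its class is not $c$.

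Let $\mathcal F$ be a class of representation functions, and let $\ell_f(T)\in[0,\mathcal M]$ be the loss of $f$ on a tuple $T$. The population risk and the excess risk are
$$\mathrm L_{\rm un}(f)=\sum_c\rho(c)\mathrm L_{\rm un}(f|c),\qquad \mathrm L_{\rm un}(f|c)=\mathbb E_{T\sim\mathcal D_c^2\otimes\bar{\mathcal D}_c^k}\,\ell_f(T),$$
$$\mathrm{ER_{un}}(f)=\mathrm L_{\rm un}(f)-\inf_{f'\in\mathcal F}\mathrm L_{\rm un}(f').$$
Throughout, we put $\gamma=1-\max_c\rho(c)$ and $\tau=\sum_c\rho(c)^2$.

### 3.2. The Framework with a Labeled Pool

In Hieu & Ledent (2025), the learner receives $N$ i.i.d. labeled points and minimizes a weighted average of the loss over all valid tuples. Their Theorem 5.1 bounds the excess risk by $\widetilde O(K/\sqrt{\widetilde N})$, where $\widetilde N=N\min(\rho_{\min}/2,\gamma/k)$ and $\rho_{\min}=\min_c\rho(c)$.

### 3.3. A Framework with a Partially Labeled Pool

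We give the learner $n-N$ further independent inputs from the same distribution, with their labels hidden. A learner is any randomized rule that outputs an element of $\mathcal F$. The case $n=N$ is the framework of Section 3.2.

## 4. Proof Strategy

We reserve a set $\mathcal S_1$ of $N_1=\lfloor N/2\rfloor$ labeled points for anchors and positives. If class $c$ has $N_c^+$ points in $\mathcal S_1$, we form from them a set $P_c$ of $\lfloor N_c^+/2\rfloor$ disjoint pairs, and we put $w_c=\mathbf 1\{N_c^+\ge2\}N_c^+/N_1$.

The other $m=n-N_1$ inputs $x_1,\dots,x_m$ form the *pool* of potential negatives. Their labels $Y\in\mathcal C^m$ are only partly known. For a function $g$ of tuples and a set $B\subseteq[m]$, let $\mathrm U_c(g;B)$ be the average of $g(x,x^+,x_{i_1},\dots,x_{i_k})$ over $(x,x^+)\in P_c$ and distinct $i_1,\dots,i_k\in B$. An empty average is zero. For a labeling $y\in\mathcal C^m$, define the *pool U-statistic*
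$$\theta_y(g)=\sum_cw_c\,\mathrm U_c(g;I_c(y)),\qquad I_c(y)=\{i:y_i\ne c\}.$$
If $\widehat f$ minimizes an estimator $\widehat{\mathrm L}$ of the risk, then
$$\tfrac12\mathrm{ER_{un}}(\widehat f)\le\sup_f|\theta_Y(\ell_f)-\mathrm L_{\rm un}(f)|+\sup_f|\widehat{\mathrm L}(f)-\theta_Y(\ell_f)|.\tag{2}$$

### 4.1. Bounding the Pool U-Statistic to Population Risk Deviation

The first term in (2) is handled by splitting a U-statistic into independent blocks, as in previous work. The negatives range over the entire pool, so they cost $\sqrt{k/n}$ rather than $\sqrt{k/N}$.

### 4.2. Bounding the Estimator to Pool U-Statistic Deviation

The usual estimator recycles the same labeled negatives for every class. Its $R$ class-wise errors can then be almost perfectly correlated, so averaging them gains nothing. To get around this, we compare two ways of observing a fixed labeling $y$. Both act independently on the indices $i$, with a parameter $p\asymp N/n$.

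- **The real experiment $O$**: We observe $O_i=y_i$ with probability $p$, and an erasure otherwise.
- **The ideal experiment $W$**: We observe a set $W_i\subseteq\mathcal C\setminus\{y_i\}$ that contains each wrong class independently with probability $p$.

In the ideal experiment, the sets $B_c=\{i:c\in W_i\}$ consist of true negatives and are *independent across classes*. The class-wise errors of
$$Z(g)=\sum_cw_c\,\mathrm U_c(g;B_c)\tag{3}$$
therefore average out, which turns $k/N$ into $k\tau/N$.

The learner cannot simulate $W$, because $W$ rules out classes for points whose labels were never seen. However, changing $y_i$ changes the law of $W_i$ by at most $p$ in total variation, however large $R$ is. It follows that $O$ is at least as good as $W$ for Bayesian estimation under the squared loss (Lemma B.1). The minimax theorem then provides an estimator based on $O$ that inherits the exponential tails of $Z(g)$ (Lemma B.2). Chaining makes the bound uniform over $\mathcal F$.

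## 5. Main Results

**Notations and Settings**: The symbols $\lesssim$ and $\asymp$ hide absolute constants. For a finite set $X\subseteq\mathcal X$, let $\|g\|_X=\max_{T\in X^{k+2}}|g(T)|$. Let $\mathcal N(\epsilon)$ be the largest internal $\epsilon$-covering number of $\{\ell_f:f\in\mathcal F\}$ in this norm, over all $X$ with $|X|\le(k+2)n$. For $0<\alpha\le\mathcal M$, define
$$K_\alpha=\mathcal M+\int_\alpha^{\mathcal M}\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon.$$
The general theorem of Hieu & Ledent (2025) is stated with Rademacher complexities, but both of their applications are obtained from covers of this kind.

### 5.1. Generalization Bound with Unlabeled Data

**Theorem 5.1** (cf. Appendix C). *For every $\mathcal F$, $\ell$ and $\alpha$, there is a learner $\widehat f$ such that, for every distribution with $\gamma N\ge16k$,*
$$\mathbb E\,\mathrm{ER_{un}}(\widehat f)\lesssim\alpha+\frac{K_\alpha}{\sqrt{N_{\rm eff}}}+\mathcal M\mu_N,$$
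*where*
$$N_{\rm eff}=\gamma\min\Big(\frac N{1+k\tau},\frac nk\Big),\qquad\mu_N=\sum_c\rho(c)e^{-N\rho(c)/3}.$$

The term $\mu_N\le\min(2R/N,e^{-N\rho_{\min}/3})$ accounts for classes without a positive pair. We always have $N_{\rm eff}\ge\widetilde N/2$. If there are $R\ge k$ balanced classes and $n\ge kN$, then $N_{\rm eff}\asymp N$. In that case, $N$ labeled *points* give the leading term that is otherwise obtained from $N$ independent *tuples*.

### 5.2. Minimax Lower Bound

Let $R$ be even, let $d\ge1$ be an integer, and let $\ell$ be the hinge loss (1). Define
$$\mathcal E(N,n)=\sup_{\mathcal X,\mathcal F}\ \inf_{\widehat f}\ \sup_{\{\mathcal D_c\}}\ \mathbb E\,\mathrm{ER_{un}}(\widehat f),$$
where $\rho$ is uniform and $\mathcal F$ ranges over classes of at most $2^d$ maps into a Euclidean unit ball. The loss then lies in $[0,3]$.

**Theorem 5.2** (cf. Appendix D). *If $N\ge\max(32k,3R\ln R)$, then for all $n\ge N$,*
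$$\mathcal E(N,n)\asymp\min\Bigg\{1,\ \sqrt{\frac dN}+\sqrt{\frac{dk}{RN}}+\sqrt{\frac{dk}n}\Bigg\}.$$
*The lower bound holds for all $1\le N\le n$. Its first two terms remain even if the learner knows the input distribution exactly.*

For small $\epsilon$, the number of labels needed for excess risk $\epsilon$ thus falls from $\Theta(dk/\epsilon^2)$ to $\Theta(d(1+k/R)/\epsilon^2)$. About $\min(k,R)$ unlabeled points per label are enough to obtain the full gain.

### 5.3. Bounds for Fewer Labels than Negatives

**Theorem 5.3** (cf. Appendix E). *There are absolute constants $c_1,c_2>0$ such that, if $d\le R$, $3R\ln R\le N\le32k$ and $n\ge RN$, then*
$$(d/R)^{c_1N/k}\ \lesssim\ \mathcal E(N,n)\ \lesssim\ (d/R)^{c_2N/k}.$$
*The lower bound holds even if the learner knows the input distribution exactly.*

For example, let $d\le\sqrt R$ and $k\ge3R\ln^2R$, with $R$ large. Then any fixed, sufficiently small excess risk takes $\Theta(k/\ln R)$ labels, which is far fewer than one tuple contains. By contrast, Theorem 5.2 gives $\mathcal E(N,N)\gtrsim1$ for all $N\le dk$.

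The lower bound also shows that the condition $N\gtrsim k$ in Theorem 5.1 cannot be removed. When $N/k$ is a small constant and $R/d\to\infty$, the quantity $(d/R)^{c_1N/k}$ is polynomially larger than $\sqrt{dk/(RN)}$.

### 5.4. Generalization Bounds for Common Classes of Representation Functions

Suppose that $\ell$ is $\eta$-Lipschitz in the $\ell^\infty$ norm and that inputs have norm at most $b$. If representations have norm at most $\Gamma$, then
$$\|\ell_f-\ell_{f'}\|_X\le4\eta\Gamma\max_{x\in X}\|f(x)-f'(x)\|_2.$$
We take $\alpha=\mathcal M/N$.

**Linear Functions**: Consider the maps $x\mapsto Ax\in\mathbb R^{d'}$ with $\|A^\top\|_{2,1}\le a$ and spectral norm at most $s$. In the metric $\max_{x\in X}\|f(x)-f'(x)\|_2$, their log covering number at scale $\epsilon$ is $O\big((ab/\epsilon)^2\ln[(2+ab/\epsilon)|X|d']\big)$ (Ledent et al., 2021). Hence $K_\alpha=\widetilde O(\mathcal M+\eta sab^2)$.

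**Neural Networks**: Consider networks of fixed depth with $\mathcal W$ weights, bounded spectral norms and Lipschitz activations. Covering the parameter space gives $K_\alpha=\widetilde O(\mathcal M\sqrt{\mathcal W})$.

*Table 1. Sufficient sample sizes for excess risk $\epsilon\le\mathcal M$ with balanced classes, up to logarithms. Here $K=\mathcal M+\eta sab^2$ for linear maps and $K=\mathcal M\sqrt{\mathcal W}$ for networks.*

| Learner | Labeled points | Unlabeled points |
|---|---|---|
| U-statistic minimizer (Hieu & Ledent, 2025) | $K^2\max(k,R)/\epsilon^2$ | $0$ |
| Theorem 5.1 | $K^2(1+k/R)/\epsilon^2+k+R$ | $K^2k/\epsilon^2$ |

## 6. Conclusion & Future Work

We have shown that unlabeled data reduce the label complexity of supervised CRL by a factor of order $\min(k,R)$ at small excess risk, and that this factor is optimal. They also permit learning when the labeled points do not contain a single tuple.

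Our learner is defined through exponentially large linear programs, and we leave open whether an efficient one exists. Our bounds are in expectation, and the lower bounds concern balanced classes and the hinge loss. Determining the exact constant in the exponent of Theorem 5.3 is a further open problem.

## Impact Statement

This paper proves sample complexity bounds. It involves no experiments or human data.

---

# Supplementary Materials

## A. Useful Notations

We write $\mathbb E_y$ and $\mathbb P_y$ for the two experiments of Section 4.2 under a fixed labeling $y$. We call $y$ *regular* if $|I_c(y)|\ge\gamma m/2$ for all $c$. Note that $m\ge n/2$.

The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{\sigma>0:\mathbb Ee^{\xi^2/\sigma^2}\le2\}$. We use two standard facts (Vershynin, 2018, Section 2.5).

- If $\mathbb Ee^{t\xi}\le e^{t^2\sigma^2}$ for all real $t$, then $\|\xi\|_{\psi_2}\lesssim\sigma$.
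- For arbitrarily dependent variables, $\mathbb E\max_{i\le q}|\xi_i|\lesssim\sqrt{\ln2q}\,\max_i\|\xi_i\|_{\psi_2}$.

## B. Comparison of the Two Experiments

**Lemma B.1.** *For every distribution of $Y$ on $\mathcal C^m$ and every real function $\varphi=\varphi(Y)$,*
$$\mathbb E\operatorname{Var}(\varphi\mid O)\le\mathbb E\operatorname{Var}(\varphi\mid W).$$

**Proof.** We replace $W_i$ by $O_i$ one index at a time. Fix $i$, and work conditionally on $(O_1,\dots,O_{i-1},W_{i+1},\dots,W_m)$. Given $Y_i$, each of $O_i$ and $W_i$ keeps its law and is independent of $\varphi$. By the law of total variance, it suffices to show that
$$\operatorname{Var}\mathbb E[\varphi\mid W_i]\le\operatorname{Var}\mathbb E[\varphi\mid O_i].$$

Put $g(c)=\mathbb E[\varphi\mid Y_i=c]-\mathbb E\varphi$ on the support of $Y_i$. The right side equals $p\,\mathbb Eg(Y_i)^2$. The left side equals $\mathbb E[g(Y_i)(\mathsf Tg)(Y_i)]$, where
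$$(\mathsf Th)(c)=\mathbb E\big[\,\mathbb E[h(Y_i)\mid W_i]\;\big|\;Y_i=c\big].$$
The operator $\mathsf T$ is self-adjoint and positive semidefinite in $L^2$ of the law of $Y_i$. It preserves constants, and hence the subspace of centered functions.

The laws of $W_i$ under two labels $c\ne c'$ are within total variation $p$. To see this, use the same coins for all other classes, and use one common coin for including $c'$ under label $c$ and for including $c$ under label $c'$. The two outputs agree unless that coin succeeds.

Therefore $\operatorname{osc}(\mathsf Th)\le p\operatorname{osc}(h)$, where $\operatorname{osc}=\max-\min$. A centered eigenfunction has positive oscillation, so its eigenvalue is at most $p$. This gives $\mathbb E[g\,\mathsf Tg]\le p\,\mathbb Eg^2$. $\square$

**Lemma B.2.** *Let $\theta:\mathcal C^m\to\mathbb R$, and let $Z$ be a real function of $W$. There is a function $\widehat\theta$ of $O$ such that, under $\mathbb P_y$ for every $y\in\mathcal C^m$,*
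$$\|\widehat\theta-\theta(y)\|_{\psi_2}\le\sqrt2\,\|Z-\theta(y)\|_{\psi_2}.$$

**Proof.** *Step 1: tests.* Fix $t\in\mathbb R$, and put $b_t(y)=\mathbf 1\{\theta(y)>t\}$ and $\chi_t=\mathbf 1\{Z>t\}$. For any prior on $Y$, let $\zeta=\mathbb E[b_t(Y)\mid O]$. By Lemma B.1, the Bayes error for predicting $b_t(Y)$ from $O$ satisfies
$$\mathbb E\min(\zeta,1-\zeta)\le2\,\mathbb E\zeta(1-\zeta)\le2\,\mathbb E\operatorname{Var}(b_t(Y)\mid W)\le2\,\mathbb P(\chi_t\ne b_t(Y)).$$
For a $[0,1]$-valued function $\widehat\chi$ of $O$, the quantity $\mathbb E_y|\widehat\chi-b_t(y)|-2\mathbb P_y(\chi_t\ne b_t(y))$ is affine in $\widehat\chi$. All spaces are finite, so the minimax theorem gives a single such function $\widehat\chi_t$ with
$$\mathbb E_y|\widehat\chi_t-b_t(y)|\le2\,\mathbb P_y(\chi_t\ne b_t(y))\quad\text{for all }y.\tag{4}$$
Since $\theta$ and $Z$ take finitely many values, we may choose $\widehat\chi_t$ piecewise constant in $t$.

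*Step 2: integration.* Let $[-a,a]$ contain the ranges of $\theta$ and $Z$, and define $\widehat\theta=-a+\int_{-a}^a\widehat\chi_t\,dt$. Fix $y$, and write $\theta=\theta(y)$ and $e_t=|\widehat\chi_t-b_t(y)|$. Then $\widehat\theta-\theta=A_+-A_-$, where $A_+=\int_\theta^ae_t\,dt$ and $A_-=\int_{-a}^\theta e_t\,dt$.

Let $\Phi(u)=e^{u^2/\sigma^2}-1$. Since $\Phi'$ is increasing and $0\le e_t\le1$,
$$\Phi(A_+)=\int_\theta^a\Phi'\Big(\int_\theta^te_u\,du\Big)e_t\,dt\le\int_\theta^a\Phi'(t-\theta)\,e_t\,dt,$$
and similarly for $A_-$. Using $\Phi(|\widehat\theta-\theta|)\le\Phi(A_+)+\Phi(A_-)$ and (4), we obtain
$$\mathbb E_y\Phi(|\widehat\theta-\theta|)\le2\int_{-a}^a\Phi'(|t-\theta|)\,\mathbb P_y(\chi_t\ne b_t(y))\,dt=2\,\mathbb E_y\Phi(|Z-\theta|).$$
The equality holds because $\chi_t\ne b_t(y)$ exactly when $t$ lies between $Z$ and $\theta$.

For $\sigma>\|Z-\theta\|_{\psi_2}$, this gives $\mathbb E_ye^{(\widehat\theta-\theta)^2/\sigma^2}\le3$. By Jensen's inequality, $\mathbb E_ye^{(\widehat\theta-\theta)^2/(2\sigma^2)}\le\sqrt3<2$. $\square$

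## C. Generalization Bound with Unlabeled Data

### C.1. Construction of the Learner

Let $N_2=N-N_1$ and $p=N_2/(2m)$.

1. Draw $A\subseteq[m]$ by including each index independently with probability $p$. If $|A|>N_2$, return an arbitrary $f$. Otherwise, order the pool so that its first $|A|$ labeled points occupy the positions in $A$, and discard the other labels in the pool.
2. Apply Lemma F.2(a) to the set $X$ of all observed inputs. This gives decompositions $\ell_f=\sum_jg_{f,j}+r_f$ with $g_{f,j}\in\mathcal G_j$.
3. Given $\mathcal S_1$ and the pool inputs, $\theta_y(g)$ is a known function of $y$, and $Z(g)$ in (3) is a known function of $W$. For each $g\in\bigcup_j\mathcal G_j$, let $\widehat\theta(g)$ be the estimator from Lemma B.2, evaluated on the retained labels.
4. Return a minimizer of $\widehat{\mathrm L}(f)=\sum_j\widehat\theta(g_{f,j})$. One exists because $\widehat{\mathrm L}$ takes finitely many values.

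The ordering in Step 1 is independent of the data. Hence the ordered pool, with its labels $Y$, is i.i.d. and independent of $A$. By Chebyshev's inequality, $\mathbb P(|A|>N_2)\le2/N_2$. At a cost of $4\mathcal M/N$ in expected excess risk, we may therefore analyze the learner as if it always observed the real experiment $O$.

### C.2. Proof of the Main Result

Assume $\gamma N\ge16k$ throughout this section.

**Lemma C.1.** *Fix $\mathcal S_1$, the pool inputs and a regular labeling $y$. For every $g$,*
$$\|Z(g)-\theta_y(g)\|_{\psi_2}\lesssim\|g\|_X\sqrt{\frac{1+k\|w\|_2^2}{\gamma N}}.$$

**Proof.** Put $\Delta=\|g\|_X$ and $D_c=\mathrm U_c(g;B_c)-\mathrm U_c(g;I_c(y))$, so that $|D_c|\le2\Delta$. The size of $B_c$ is binomial with mean at least $p\gamma m/2\ge\gamma N/8$. Let $E_c$ be the event $|B_c|\ge\gamma N/16$, on which $|B_c|\ge k$. By the Chernoff bound, $E_c$ fails with probability at most $e^{-\gamma N/64}$.

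Given its size, $B_c$ is a uniform subset of $I_c(y)$. Lemma F.1 thus yields
$$\mathbb E_y\exp(tD_c\mathbf 1_{E_c})\le\exp\big(16t^2\Delta^2k/(\gamma N)\big).$$
These variables are independent across classes, so
$$\Big\|\sum_cw_cD_c\mathbf 1_{E_c}\Big\|_{\psi_2}\lesssim\Delta\|w\|_2\sqrt{k/(\gamma N)}.$$

For the remaining part, take $\sigma=16\Delta/\sqrt{\gamma N}$. Then
$$\mathbb E_y\exp\big(D_c^2(1-\mathbf 1_{E_c})/\sigma^2\big)\le1+e^{-\gamma N/64}e^{4\Delta^2/\sigma^2}=2.$$
The triangle inequality and $\sum_cw_c\le1$ complete the proof. $\square$

**Proposition C.2.** *We have*
$$\mathbb E\Big[\mathbf 1\{Y\text{ regular}\}\sup_f|\theta_Y(\ell_f)-\mathrm L_{\rm un}(f)|\Big]\lesssim\alpha+K_\alpha\Bigg(\sqrt{\frac k{\gamma n}}+\frac1{\sqrt N}\Bigg)+\mathcal M\mu_N.$$

**Proof.** Let $\widetilde{\mathrm L}(f|c)$ be the average over $(x,x^+)\in P_c$ of the expected loss with negatives drawn from $\bar{\mathcal D}_c^k$. We pass through the following quantities and bound the expected uniform error of each step:
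$$\theta_Y(\ell_f)\ \to\ \sum_cw_c\widetilde{\mathrm L}(f|c)\ \to\ \sum_cw_c\mathrm L_{\rm un}(f|c)\ \to\ \sum_c\frac{N_c^+}{N_1}\mathrm L_{\rm un}(f|c)\ \to\ \mathrm L_{\rm un}(f).$$

*Step 1.* Condition on $\mathcal S_1$ and a regular $Y$. The inputs indexed by $I_c(Y)$ are then i.i.d. from $\bar{\mathcal D}_c$. Each ordering of $I_c(Y)$ gives $q=\lfloor|I_c(Y)|/k\rfloor\ge\gamma n/(8k)$ disjoint blocks of $k$ negatives. The statistic $\mathrm U_c(\ell_f;I_c(Y))$ is the average, over pairs in $P_c$ and over orderings, of the mean loss on these $q$ independent tuples. Jensen's inequality and Lemma F.2(b) bound its error by $O(\alpha+K_\alpha/\sqrt q)$. We sum these bounds with the weights $w_c$.

*Step 2.* Condition on the labels in $\mathcal S_1$. Attach $k$ fresh negatives to every pair, which by Jensen's inequality can only increase the expected error. The resulting tuples are independent. Their weights $w_c/|P_c|$ are at most $3/N_1$ and sum to at most one. Lemma F.2(b) gives an error of $O(\alpha+K_\alpha/\sqrt N)$.

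*Step 3.* The error is at most $\mathcal M$ times the fraction of points of $\mathcal S_1$ that are alone in their class. This fraction has mean $\sum_c\rho(c)(1-\rho(c))^{N_1-1}\le\mu_N$, since $N_1-1\ge N/3$.

*Step 4.* For each label $c$ in $\mathcal S_1$, counted with multiplicity, draw a fresh tuple from $\mathcal D_c^2\otimes\bar{\mathcal D}_c^k$. These $N_1$ tuples are i.i.d. with expected loss $\mathrm L_{\rm un}(f)$. Jensen's inequality and Lemma F.2(b) again give $O(\alpha+K_\alpha/\sqrt N)$. $\square$

**Proof of Theorem 5.1.** Since $|I_c(Y)|\sim\mathrm{Bin}(m,1-\rho(c))$, Chebyshev's inequality gives
$$\mathbb P(Y\text{ is not regular})\le\sum_c\frac{4\rho(c)}{m(1-\rho(c))}\le\frac8{\gamma N}.$$
On this event we bound the excess risk by $\mathcal M$.

Now condition on $\mathcal S_1$, the pool inputs and a regular $Y$. The map $\theta_Y$ is linear, and $|\theta_Y(r_f)|\le4\alpha$. Lemmas C.1, B.2 and F.2(a) therefore give
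$$\mathbb E_Y\sup_f|\widehat{\mathrm L}(f)-\theta_Y(\ell_f)|\le4\alpha+\sum_j\mathbb E_Y\max_{g\in\mathcal G_j}|\widehat\theta(g)-\theta_Y(g)|\lesssim\alpha+K_\alpha\sqrt{\frac{1+k\|w\|_2^2}{\gamma N}}.$$
We have $\mathbb E\|w\|_2^2\le\tau+1/N_1$ and $k\le N_1$. By Jensen's inequality, the last square root has mean $O\big(\sqrt{(1+k\tau)/(\gamma N)}\big)$.

Combining this with (2) and Proposition C.2 proves the theorem. The terms of order $\mathcal M/(\gamma N)$ are absorbed by $K_\alpha/\sqrt{N_{\rm eff}}$. $\square$

## D. Minimax Lower Bound

### D.1. Risk of Paired Classes

Partition the classes into pairs $\{c,c'\}$, and let $(e_c)_{c\in\mathcal C}$ be orthonormal vectors.

**Lemma D.1.** *Suppose $f$ sends a point of class $c$ to $e_c$, $e_{c'}$ and $0$ with probabilities $s-z$, $z$ and $1-s$. Suppose the same holds with $c$ and $c'$ exchanged, and all other classes are sent to vectors orthogonal to $e_c$ and $e_{c'}$. Then the hinge risks $\mathrm L_{\rm un}(f|c)$ and $\mathrm L_{\rm un}(f|c')$ both equal*
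$$G_s(z)=1+s-(s-z)^2-z^2-(s-z)\Big(1-\frac z{R-1}\Big)^k-z\Big(1-\frac{s-z}{R-1}\Big)^k\in[0,2].$$

**Proof.** All inner products with the anchor lie in $\{0,1\}$, so the loss equals $1-f(x)^\top f(x^+)+\max_if(x)^\top f(x_i^-)$. The positive inner product has mean $(s-z)^2+z^2$. A negative for class $c$ is sent to $e_c$ with probability $z/(R-1)$, and to $e_{c'}$ with probability $(s-z)/(R-1)$. Conditioning on $f(x)$ gives the formula. $\square$

### D.2. Proof of Theorem 5.2

**Upper bound.** Apply Theorem 5.1 with $\gamma\ge1/2$, $\tau=1/R$ and $\alpha=N^{-1/2}$, for which $K_\alpha\lesssim\sqrt d$. Since $N\ge3R\ln R$,
$$\mu_N=e^{-N/(3R)}\le R^{-1/2}e^{-N/(6R)}\lesssim N^{-1/2}.\tag{5}$$

**Lower bound in $N$.** Put $\lambda=k/(R-1)$ and $\beta=1/(4+4\lambda)$, and let $0<t\le1/2$. The inputs are points $a_c$ and $u_{j,c}$, for $c\in\mathcal C$ and $j\in[d]$. For $v\in\{\pm1\}^d$, set
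$$\mathcal D_c(a_c)=1-\beta,\qquad\mathcal D_c(u_{j,c})=\frac{\beta(1+tv_j)}{2d},\qquad\mathcal D_c(u_{j,c'})=\frac{\beta(1-tv_j)}{2d}.$$
The input distribution does not depend on $v$, so neither it nor the unlabeled data carry information about $v$.

For $\sigma\in\{\pm1\}^d$, let $f_\sigma(a_c)=e_c$. Let $f_\sigma(u_{j,c})$ be $e_c$ if $\sigma_j=1$, and $e_{c'}$ otherwise. By Lemma D.1, the risk of $f_\sigma$ is $G_1(z)$ with
$$z=\frac{\beta(1-t)}2+\frac{\beta t}d\operatorname{Ham}(\sigma,v)\le\beta,\tag{6}$$
where $\operatorname{Ham}$ is the Hamming distance.

For $0\le z\le\beta$, put $A=1-\frac z{R-1}$ and $B=1-\frac{1-z}{R-1}$, so that $A\ge B\ge0$. Then
$$G_1'(z)=2-4z+A^k-B^k+\lambda\big[(1-z)A^{k-1}-zB^{k-1}\big]\ge1+\lambda(1-2z)(1-\lambda z)\ge\frac1{16\beta}.$$
Hence $\mathrm{ER_{un}}(f_\sigma)\ge t\operatorname{Ham}(\sigma,v)/(16d)$.

If $v$ and $v'$ differ in one coordinate, the Kullback–Leibler divergence for one labeled point is $\frac\beta dt\ln\frac{1+t}{1-t}\le3\beta t^2/d$. We choose $t=\min\{1/2,\sqrt{d/(6N\beta)}\}$. Lemma F.3 gives
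$$\mathcal E(N,n)\ge t/64\gtrsim\min\big\{1,\sqrt{d(1+k/R)/N}\big\}.$$

**Lower bound in $n$.** The previous bound covers $k=1$, so assume $k\ge2$ and put $\beta=1/(4k)$. Let all classes have the same distribution. It gives mass $1-\beta$ to one point, and mass $\beta(1+tsv_j)/(2d)$ to a point $u_{j,s}$ for each $j\in[d]$ and $s\in\{\pm1\}$. Let the scalar representation $f_\sigma$ equal $1$ at the points $u_{j,-\sigma_j}$, and $1/2$ elsewhere.

The probability $z$ that $f_\sigma=1$ is again given by (6). The loss is $1-f_\sigma(x)f_\sigma(x^+)+f_\sigma(x)\max_if_\sigma(x_i^-)$, which has mean
$$1+\tfrac14(1+z)\big(1-z-(1-z)^k\big).$$
On $[0,\beta]$, the derivative of this expression is at least $\frac14\big(k(1-z)^{k-1}-1\big)\ge k/16=1/(64\beta)$.

The same divergence calculation now applies to all $n$ points. With $t=\min\{1/2,\sqrt{d/(6n\beta)}\}$, Lemma F.3 gives $\mathcal E(N,n)\ge t/256\gtrsim\min\{1,\sqrt{dk/n}\}$. Taking the larger of the two lower bounds proves the theorem. $\square$

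## E. Bounds for Fewer Labels than Negatives

We now prove Theorem 5.3. Write $\Lambda=\ln(R/d)$.

### E.1. Upper Bound

The claim is trivial if $\Lambda\le16$, so assume $\Lambda>16$. We approximate the hinge risk by the risk of a loss with only $k'=\lfloor N/32\rfloor$ negatives. Put $r=\lfloor\Lambda/4\rfloor$ and $a=\lfloor k'/(r+1)\rfloor$. Since $N\ge3R\ln R$ and $R>e^{16}$, we have $a\ge1$ and $a\gtrsim N/r$. Write $k=ah+b$ with $0\le b<a$.

Let $S_h$ be a sum of $h$ independent uniform signs, and let $\mathrm T_j$ be the Chebyshev polynomials. The identity $\cos^h\omega=\mathbb E\cos(\omega S_h)$ says that $u^h=\mathbb E\,\mathrm T_{|S_h|}(u)$. Define
$$Q(u)=\mathbb E\big[\mathrm T_{|S_h|}(u)\mathbf 1\{|S_h|\le r\}\big]=\sum_{j=0}^rq_ju^j.$$
By Hoeffding's inequality, $|Q(u)-u^h|\le2e^{-r^2/(2h)}$ on $[0,1]$. The recurrence $\mathrm T_{j+1}=2u\mathrm T_j-\mathrm T_{j-1}$ gives
$$\sum_j|q_j|\le(1+\sqrt2)^r\le(R/d)^{1/4}.$$

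Let $\ell^{(i)}$ be the hinge loss on the first $i$ negatives, with $\ell^{(0)}=0$. Fix $f$, the class and the anchor-positive pair, and let $\phi(t)=\mathbb P(\ell^{(1)}\le t)$. Since the negatives are independent, $\mathbb E[3-\ell^{(i)}]=\int_0^3\phi(t)^i\,dt$. The loss
$$\ell'=3-\sum_{j=0}^rq_j\big(3-\ell^{(aj+b)}\big)$$
uses at most $k'$ negatives, and $\mathbb E[3-\ell']=\int_0^3\phi^bQ(\phi^a)\,dt$. Its risk is therefore within $6e^{-r^2/(2h)}$ of the hinge risk with $k$ negatives, for every $f$.

After adding a constant, $\ell'$ takes values in $[0,3(R/d)^{1/4}]$. Theorem 5.1 applies to $\ell'$, since $\gamma N\ge16k'$. Moreover, $N_{\rm eff}\gtrsim R$, since $N\ge R$ and $n\ge RN$. Using (5), we obtain
$$\mathcal E(N,n)\lesssim(R/d)^{1/4}\sqrt{d/R}+e^{-r^2/(2h)}.$$
The first term is $(d/R)^{1/4}\le(d/R)^{N/(128k)}$. For the second, $r^2/h\ge r^2a/k\gtrsim\Lambda N/k$. $\square$

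### E.2. Lower Bound

Since $N\le32k$, the first construction of Appendix D.2 gives
$$\mathcal E(N,n)\gtrsim\sqrt{d/R}.\tag{7}$$
With $c_1\ge256$, this proves the claim if $R<4d$ or $N>k/512$. Assume from now on that $R\ge4d$ and $N\le k/512$, and put
$$g=\Big\lfloor\frac R{2d}\Big\rfloor\ge\frac R{4d},\qquad J=\lceil\Lambda\rceil+2\le4\Lambda,\qquad\beta=\frac{RJ}{16N}\le\frac14,\qquad q=\frac\beta{2(R-1)}.$$
Let $S$ be a sum of $k$ independent steps, each equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. Define $P_*=\mathbb P(|S|\ge2J)$, and write $G=G_{1-\beta}$.

**Lemma E.1.** *We have $P_*\gtrsim(d/R)^{c_1N/k}$ for an absolute constant $c_1$.*

**Proof.** Note that $kq\ge kJ/(32N)\ge16J$. Let $B=\lceil32J^2/(kq)\rceil\le2J$. Split the steps into $B$ blocks of length $\lfloor k/B\rfloor$ and a remainder.

A block sum has variance $\varsigma^2\ge kq/(2B)\ge1$ and fourth moment at most $\varsigma^2+3\varsigma^4\le4\varsigma^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\varsigma/2$ with probability at least $9/128>1/16$. The remainder is nonnegative with probability at least $1/2$.

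Since $B\varsigma/2\ge\sqrt{Bkq/8}\ge2J$, symmetry gives $P_*\ge16^{-B}$. Finally, $B\le1+1024JN/k\le1+4096\Lambda N/k$. $\square$

**Lemma E.2.** *There are distributions $\pi_0,\pi_1$ on $[0,\beta]$ with equal moments up to order $J$ such that, whenever $P_*\ge4/R$,*
$$\kappa:=\int G\,d\pi_1-\int G\,d\pi_0\ge P_*/8.$$

**Proof.** Let $F_J$ be the Fejér probability measure on the circle, whose Fourier coefficients are $(1-|j|/J)_+$. Consider the signed measure $\nu=\delta_0-2F_{2J}+F_J$. It has total variation norm at most $4$. Its Fourier coefficients are nonnegative, vanish for $|j|\le J$, and equal $1$ for $|j|\ge2J$.

The positive and negative parts of $\nu$ thus have the same mass, which lies in $(0,2]$. Normalize them and push them forward by $z=\beta(1-\cos\omega)/2$ to obtain $\pi_0$ and $\pi_1$, respectively. Their moments agree up to order $J$.

Since $J\ge2$, the measure $\nu$ annihilates the quadratic part of $G$. Hence
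$$-\int G\,d\nu=\int(1-\beta-z)\Big(1-\frac z{R-1}\Big)^kd\nu+\int z\Big(1-\frac{1-\beta-z}{R-1}\Big)^kd\nu.$$
The first integrand equals $\big(1-\frac{3\beta}2+\frac\beta2\cos\omega\big)\,\mathbb E\cos(\omega S)$. Both factors have nonnegative Fourier coefficients, so the first integral is at least $(1-3\beta/2)P_*\ge P_*/2$. The second integral has absolute value at most $4\beta e^{-k/(2R)}\le1/R$.

When $P_*\ge4/R$, the sum is at least $P_*/4$. Dividing by the common mass proves the claim. $\square$

If $P_*\le64/\sqrt g$, then (7) gives $\mathcal E(N,n)\gtrsim P_*$, and Lemma E.1 finishes the proof. We may therefore assume $P_*>64/\sqrt g$. Then $P_*\ge4/R$, and so $\kappa\ge8/\sqrt g$.

**Construction.** Form $d$ disjoint groups, each consisting of $g$ pairs of classes. Each pair $\{c,c'\}$ in a group has two *cells* $\{u_{c,s},u_{c',s}\}$, one for each $s\in\{\pm1\}$, with parameters $z_s\in[0,\beta]$ specific to that pair. Set
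$$\mathcal D_c(a_c)=1-2\beta,\qquad\mathcal D_c(u_{c,s})=\beta-z_s,\qquad\mathcal D_c(u_{c',s})=z_s,$$
and symmetrically for $c'$. A class outside all groups is concentrated at $a_c$. Every point $u_{c,s}$ has marginal probability $\beta/R$, so the input distribution does not depend on the parameters.

For $\sigma\in\{\pm1\}^d$, let $f_\sigma(a_c)=e_c$. For a class $c$ in group $j$, let $f_\sigma(u_{c,\sigma_j})=e_c$ and $f_\sigma(u_{c,-\sigma_j})=0$. By Lemma D.1, each pair in group $j$ contributes $\frac2RG(z_{\sigma_j})$ to the risk.

Draw $v$ uniformly from $\{\pm1\}^d$. For each pair in group $j$, independently draw $z_{v_j}\sim\pi_0$ and $z_{-v_j}\sim\pi_1$. Let $f_{\widehat\sigma}$ be the output of any learner.

**Each sign is hard to identify.** The number of labeled points in a cell is $\mathrm{Bin}(N,J/(8N))$. It reaches $J$ with probability at most $(e/8)^J\le e^{-J}$. Since $2ge^{-J}\le e^{-2}$, with probability at least $3/4$ every cell of group $j$ contains fewer than $J$ labeled points.

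Condition on inputs for which this holds. The probability of any pattern of labels in such a cell is a polynomial of degree less than $J$ in its parameter, so it has the same integral under $\pi_0$ and $\pi_1$. Given $v$ and the inputs, the labels in different cells are independent. The labels are therefore independent of $v_j$ on this event, and $\mathbb P(\widehat\sigma_j\ne v_j)\ge3/8$.

**Each wrong sign is costly.** Let $\Delta_j$ be the sum of $G(z_{-v_j})-G(z_{v_j})$ over the pairs in group $j$. It has mean $g\kappa$ and variance at most $2g$. By Chebyshev's inequality,
$$\mathbb P(\Delta_j<g\kappa/2)\le8/(g\kappa^2)\le1/8.$$
The risk is additive over groups, so
$$\mathbb E\,\mathrm{ER_{un}}(f_{\widehat\sigma})\ge\frac2R\sum_{j=1}^d\mathbb E\big[(\Delta_j)_+\mathbf 1\{\widehat\sigma_j\ne v_j\}\big]\ge\frac{2d}R\cdot\frac{g\kappa}2\Big(\frac38-\frac18\Big)\ge\frac\kappa{16}.$$
Lemmas E.1 and E.2 complete the proof. $\square$

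## F. Classic Learning Theory Results

**Lemma F.1** (Hoeffding's bound in a finite population). *Let $I$ be a finite set and let $|h|\le\Delta$. Let $\mathrm U(B)$ be the average of $h$ over ordered $k$-tuples of distinct elements of $B$. If $B$ is a uniform subset of $I$ of size $b\ge k$, then for all real $t$,*
$$\mathbb Ee^{t(\mathrm U(B)-\mathrm U(I))}\le e^{t^2\Delta^2k/b}.$$

**Proof.** Draw $q=\lfloor b/k\rfloor\ge b/(2k)$ such tuples from $I$, independently and uniformly. Extend their union uniformly at random to a set $B$ of size $b$. By symmetry, $B$ is uniform, and given $B$ each tuple is uniform within $B$. Thus $\mathrm U(B)$ is the conditional expectation of a mean of $q$ independent values of $h$. Jensen's inequality and Hoeffding's lemma give the bound $e^{t^2\Delta^2/(2q)}$. $\square$

**Lemma F.2** (Dudley's chaining).

*(a) Let $|X|\le(k+2)n$. There are finite sets $\mathcal G_0,\dots,\mathcal G_J$ and decompositions $\ell_f=\sum_jg_{f,j}+r_f$, with $g_{f,j}\in\mathcal G_j$ and $\|r_f\|_X\le4\alpha$, that have the following property. Any random variables with $\|\xi(g)\|_{\psi_2}\le\sigma\|g\|_X$ satisfy*
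$$\sum_j\mathbb E\max_{g\in\mathcal G_j}|\xi(g)|\lesssim\sigma K_\alpha.$$

*(b) Let $T_1,\dots,T_q$ be independent tuples with $q\le n$, and let $a_i\ge0$ satisfy $\sum_ia_i\le1$. Then*
$$\mathbb E\sup_f\Big|\sum_ia_i\big(\ell_f(T_i)-\mathbb E\ell_f(T_i)\big)\Big|\lesssim\alpha+K_\alpha\|a\|_2.$$

**Proof.** (a) Let $\epsilon_j=2^{-j}\mathcal M$, and let $J\ge0$ be the first index with $\epsilon_J\le4\alpha$. Let $h_{f,j}$ be a nearest element to $\ell_f$ in a minimal $\epsilon_j$-cover. For $j=0$ this cover has one element. Put $g_{f,0}=h_{f,0}$ and $g_{f,j}=h_{f,j}-h_{f,j-1}$.

Then $\|g_{f,j}\|_X\le3\epsilon_j$, and the set $\mathcal G_j=\{g_{f,j}:f\in\mathcal F\}$ has at most $\mathcal N(\epsilon_j)^2$ elements. By the maximal inequality in Appendix A, the sum is at most a constant times
$$\sigma\sum_{j=0}^J\epsilon_j\big(1+\sqrt{\ln\mathcal N(\epsilon_j)}\big)\lesssim\sigma K_\alpha.$$

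(b) Symmetrize with Rademacher signs $\varepsilon_i$ and condition on the tuples. Apply (a) to the set of their points, with $\xi(g)=\sum_i\varepsilon_ia_ig(T_i)$ and $\sigma\lesssim\|a\|_2$. $\square$

**Lemma F.3** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12, with Pinsker's inequality). *Let $(P_v)_{v\in\{\pm1\}^d}$ satisfy $\mathrm{KL}(P_v\|P_{v'})\le1/2$ whenever $\operatorname{Ham}(v,v')=1$. Then every estimator $\widehat v$ satisfies $\max_v\mathbb E_v\operatorname{Ham}(\widehat v,v)\ge d/4$.*
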